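# A Short Proof of Property Inference from Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chase, Ghosh and Mahloujifar showed that an adversary who poisons the training data of a nearly Bayes-optimal learner can infer, from predicted labels alone, how common a chosen property is in the clean data. Their proof computes the poisoned posterior, identifies the Bayes classifier, derives an excess-risk formula and then changes measure.

We replace these four steps by one comparison. Flip the trained model on the query points where its answer would mislead the adversary. The hypothesis of the theorem, with denominators cleared, says that this lowers the risk in proportion to the mass of those points. A nearly optimal model therefore has few of them. This proves the theorem in the sampling model of the original proof, with the same constants and without any outside lemma.

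## I. Introduction

A model trained on pooled data can reveal statistics that the contributors meant to keep private. A spam filter, for example, may reveal what share of its training emails had a negative tone.

**Property Inference from Poisoning:** Chase, Ghosh and Mahloujifar [1] proved that a dishonest contributor can force such a leak. Their adversary submits instances that have the target property, all labeled 1. On a suitable set of instances, these labels outweigh the clean ones when the property is rare, but not when it is common. An accurate model must reflect the difference. This note answers the following question:

*Can this weighing of clean against poisoned labels serve as the whole proof?*

**Main Contributions:**

- **A short proof.** We prove the main theorem of [1] by comparing the model with one modification of itself. The original argument divides by the poisoned mass $p+t(1-p)$ of the property to form a posterior, carries this factor through several statements, and cancels it in a final change of measure. Since risk is linear in the distribution, we can treat the mixture components separately, and the factor never appears. Both values of the secret bit are handled in one line.
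- **A separate supplement on sampling.** The game displayed in [1] has exactly $pn$ poisoned points, whereas the proof there poisons each point independently with probability $p$. We show that the original attack can fail under the first rule, and we repair it for large $n$. The short proof does not use this part.

### A. Organization

Section II covers earlier work, and Section III fixes the model. Section IV contains the theorem and its entire proof. Section V states the supplement, which is proved in the appendix, and Section VI concludes.

## II. Related Work

Property inference was introduced by Ateniese et al. [2] and developed for neural networks by Ganju et al. [3]. Both consider an adversary who sees the model's parameters and does not poison the data.

The closest work is [1], to which the theorem, the poisoning strategy and the query set are all due. Its proof passes through a posterior formula (Claim 12), a threshold criterion (Corollary 13), an excess-risk identity (Lemma 15), and a two-case argument with a change of measure (Claim 14). It ends with Hoeffding's inequality. We use none of these statements, and we know of no other proof of the theorem. The later SNAP attack of Chaudhari et al. [4] also uses poisoning and has a label-only variant, but it rests on an analysis of model confidences.

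The idea behind our comparison is classical. Changing a decision on a set and comparing unnormalized weights is the argument of Neyman and Pearson [5]. It also underlies the textbook excess-risk identity [6, Ch. 2]. Globus-Harris, Kearns and Roth [7] use improvement on a subgroup to certify that a model is not nearly Bayes optimal. Our contribution is to observe that, applied to each mixture component, this idea gives the theorem of [1] directly. The final vote is bounded by Chernoff's method [8], which we write out.

Blanc, Lange, Malik and Tan [9] compare adversaries who corrupt a distribution with adversaries who corrupt a sample. They note that an algorithm sensitive to exact counts can treat the two differently. Example 8 below is of that kind.

## III. Threat model

**Notation.** Let $f:\mathcal X\to\{0,1\}$ be a property. Given a distribution of labeled instances in $\mathcal X\times\{0,1\}$, let $D_+\equiv(X_+,Y_+)$ and $D_-$ be its conditionals on $f=1$ and $f=0$. Put
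$$D_t\equiv tD_++(1-t)D_-.$$
We write $\mu$ for the law of $X_+$, and $(X_+,1)$ for an instance drawn from $\mu$ and labeled 1. All sets and classifiers are measurable.

**Formal Model:** The parameters are a learner $L$, a sample size $n$, a poisoning rate $p$, the distributions $D_\pm$, and two frequencies $t_0<t_1$. As in [1], the adversary is given these parameters and can sample from $D_\pm$.

> **The game $\mathsf{PIWP}$**
>
> 1. The challenger draws a secret uniform bit $b$. The clean distribution is $D_{t_b}$.
> 2. Each of the $n$ training points is, independently, supplied by the adversary with probability $p$ and otherwise drawn from $D_{t_b}$.
> 3. The challenger runs $L$ on these points and obtains a classifier $h$.
> 4. The adversary asks for the labels $h(x)$ at points of its choice, and wins if it then guesses $b$.

**Conventions:** On two points we read the theorem as its original proof does.

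First, step 2 is the sampling rule analyzed in [1, Section V-A]. Section V below discusses poison sets of exact size.

Second, the probability in the theorem's hypothesis refers to the clean distribution in each of the two worlds, as in [1, Claim 14]. If it could refer to an arbitrary mixture of $D_+$ and $D_-$, the statement would be false (Example 7).

## IV. Attack against Bayes-Optimal Classifiers

We recall three definitions from [1].

**Definition 1 (Risk and Bayes error).** For a distribution $P$ of labeled instances,
$$\mathsf{Risk}(h,P)=\Pr_{(x,y)\gets P}[h(x)\ne y],\qquad \mathsf{Bayes}(P)=\inf_h\mathsf{Risk}(h,P).$$

**Definition 2 (Nearly optimal learner).** Let $\mathcal D_f$ consist of all mixtures of $(X_+,1)$, $D_+$ and $D_-$. A learner is *$(\varepsilon,\delta)$-Bayes optimal for $\mathcal D_f$* if, for all $n$ and all $P\in\mathcal D_f$, its output $h$ on $n$ independent samples from $P$ satisfies
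$$\mathsf{Risk}(h,P)\le \mathsf{Bayes}(P)+\varepsilon(n)$$
with probability at least $1-\delta(n)$.

**Definition 3 (Signed certainty).** For $x$ with $f(x)=1$, let
$$\mathsf{crt}(x)=1-2\Pr[Y_+=1\mid X_+=x].$$

**Theorem 4 ([1, Theorem 9]).** *Let $L$ be $(\varepsilon,\delta)$-Bayes optimal for $\mathcal D_f$. Let $p,\tau,t_0,t_1\in[0,1]$ with $t_0<t_1$, and put*
$$C=\left\{x:\ f(x)=1,\quad \frac{p+2\tau t_1}{t_1(1-p)}<\mathsf{crt}(x)\le\frac{p-2\tau t_0}{t_0(1-p)}\right\}.$$
*Suppose that*
$$\Pr_{(x,y)\gets D_{t_b}}[x\in C]>\frac{2\varepsilon(n)}{\tau}\qquad(b=0,1).\tag{1}$$
*Then some adversary wins $\mathsf{PIWP}$ with probability at least $1-2\delta(n)$.*

The statement presupposes that its denominators are nonzero. From now on we write $\varepsilon=\varepsilon(n)$ and $\delta=\delta(n)$. The left side of (1) equals $t_b\,\mu(C)$.

### A. Attack Description

The attack is that of [1]. The adversary draws its points independently from $(X_+,1)$, so the training set is an i.i.d. sample from
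$$\tilde D_b\equiv p\,(X_+,1)+(1-p)D_{t_b}\in\mathcal D_f.$$
It queries $h$ on $m=\lceil 8\ln(1/\delta)\rceil$ fresh samples from $\mu$ conditioned on $C$. Its guess is the *less* frequent answer, with ties broken arbitrarily.

### B. Evaluating the attack

*Proof of Theorem 4.* Fix $b$. Except with probability $\delta$, the risk of $h$ on $\tilde D_b$ is within $\varepsilon$ of optimal. Fix such an $h$.

**Flipping the misleading answers.** Let $S=\{x\in C:h(x)=b\}$, and let $h'$ be $h$ flipped on $S$. Switching the prediction at $x\in C$ from 0 to 1 lowers the error probability at $x$ by $1$ under $(X_+,1)$, and raises it by $\mathsf{crt}(x)$ under $D_+$. These two components have the same marginal $\mu$ and have weights $p$ and $(1-p)t_b$, while $D_-$ gives $C$ no mass. Hence
$$
\begin{aligned}
\varepsilon&\ \ge\ \mathsf{Risk}(h,\tilde D_b)-\mathsf{Risk}(h',\tilde D_b)\\
&\ =\ \int_S(-1)^b\big(p-(1-p)t_b\,\mathsf{crt}(x)\big)\,d\mu(x)\ \ge\ 2\tau t_b\,\mu(S).
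\end{aligned}\tag{2}
$$
The last step is the definition of $C$ with denominators cleared. By (1) we have $\varepsilon<\tau t_b\,\mu(C)/2$, so
$$\mu(S)<\mu(C)/4.\tag{3}$$

**Taking the vote.** Let $W$ count the answers equal to $b$. The guess is correct unless $W\ge m/2$. By (3), each answer independently equals $b$ with probability below $1/4$, so Markov's inequality gives
$$\Pr[W\ge m/2]\le 3^{-m/2}\,\mathbf E\big[3^W\big]\le 3^{-m/2}(3/2)^m=(3/4)^{m/2}\le e^{-m/8}\le\delta.$$
The adversary therefore loses with probability at most $2\delta$.

Finally, $m$ is finite because $\delta=0$ cannot occur. If it did, (3) for $b=0$ would hold almost surely under $\tilde D_0^{\,n}$. It would then also hold almost surely under $\tilde D_1^{\,n}$, since $\tilde D_1\le (t_1/t_0)\tilde D_0$. This contradicts (3) for $b=1$. ∎

**Remark 5 (A weaker assumption suffices).** The only competitor used in (2) is $h$ made constant on $C$. So the theorem holds for any learner whose output on a sample from $\tilde D_b$ ($b=0,1$), with probability at least $1-\delta$, cannot be improved by more than $\varepsilon$ in this way. Such a learner may be far from optimal outside $C$.

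## V. Poison sets of exact size

Let $pn$ be an integer. In the *exact-size game*, the adversary submits exactly $pn$ points, the challenger draws $(1-p)n$ clean points, and $L$ receives their union in uniformly random order.

In [1] this rule is identified with sampling from the mixture. The training set is no longer i.i.d., however, so Definition 2 does not apply to it directly. Example 8 shows that the original attack can then be no better than guessing. For large $n$, replacing a random number of poisoned points by honestly labeled ones restores the bound.

**Proposition 6.** *Under the hypotheses of Theorem 4, if $n\ge 42000/(\tau t_0)^2$, then some adversary wins the exact-size game with probability at least $1-2\delta(n)$.*

## VI. Conclusion and Future Work

The theorem of Chase, Ghosh and Mahloujifar follows from inequality (2) and a vote. In the sampling model of their analysis, this proves it for every $n$ with unchanged constants. For the exact-size game, neither their argument nor ours gives the bound $1-2\delta(n)$ for every $n$. We leave open whether the condition on $n$ in Proposition 6 can be removed.

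## References

[1] M. Chase, E. Ghosh and S. Mahloujifar. Property Inference from Poisoning. arXiv:2101.11073, January 2021. Statement and section numbers refer to this version.

[2] G. Ateniese, L. V. Mancini, A. Spognardi, A. Villani, D. Vitali and G. Felici. Hacking smart machines with smarter ones. *International Journal of Security and Networks* 10(3), 2015.

[3] K. Ganju, Q. Wang, W. Yang, C. A. Gunter and N. Borisov. Property Inference Attacks on Fully Connected Neural Networks using Permutation Invariant Representations. *ACM CCS*, 2018.

[4] H. Chaudhari, J. Abascal, A. Oprea, M. Jagielski, F. Tramèr and J. Ullman. SNAP: Efficient Extraction of Private Properties with Poisoning. *IEEE S&P*, 2023. arXiv:2208.12348.

[5] J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Phil. Trans. R. Soc. A* 231, 1933.

[6] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

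[7] I. Globus-Harris, M. Kearns and A. Roth. An Algorithmic Framework for Bias Bounties. *ACM FAccT*, 2022. arXiv:2201.10408.

[8] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23, 1952.

[9] G. Blanc, J. Lange, A. Malik and L.-Y. Tan. On the power of adaptivity in statistical adversaries. *COLT*, 2022. arXiv:2111.10352.

[10] T. Bayes. An essay towards solving a problem in the doctrine of chances. *Phil. Trans. R. Soc.* 53, 1763.

## Appendix: Omitted Proofs

Nothing in this appendix is needed for Theorem 4.

### A. Two examples

In both examples $\mathcal X=\{x_+,x_-\}$, only $x_+$ has the property, and every clean label is 0. Take
$$p=1/80,\qquad t_0=1/160,\qquad t_1=1/2,\qquad \tau=1/4.$$
The certainty interval is $(42/79,\,120/79]$ and $\mathsf{crt}(x_+)=1$, so $C=\{x_+\}$.

Let $N_y$ count the copies of $(x_+,y)$ in the training set, and put $Z=(N_1-N_0)/n$. Under i.i.d. sampling from any member of $\mathcal D_f$, we have $\operatorname{Var}Z\le1/n$. Both learners below predict 0 at $x_-$. Their excess risk is therefore $\max(\mathbf EZ,0)$ if $h(x_+)=0$, and $\max(-\mathbf EZ,0)$ if $h(x_+)=1$.

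**Example 7 (The mixture in (1) cannot be arbitrary).** Let $h(x_+)=1$ exactly when $Z>1/40$. An excess risk above $\varepsilon=1/20$ requires $|Z-\mathbf EZ|>1/40$. By Chebyshev's inequality we may take $\delta(n)=\min(1,1600/n)$. The inequality in (1) holds for the mixture $D_{1/2}$, since $1/2>2/5$.

With probability $1-o(1)$, however, at most $n/40$ points are poisoned, and then $h\equiv0$ whatever $b$ is. Under either sampling rule, every adversary wins with probability at most $1/2+o(1)$.

**Example 8 (The original attack with exactly $pn$ points).** Let $h(x_+)=1$ exactly when $Z>0$ and $N_1\ne pn$. Take $\varepsilon=1/2000$, so that (1) holds for both values of $b$. An excess risk above $\varepsilon$ requires $|Z-\mathbf EZ|>\varepsilon$ or $N_1=pn$. The first event has probability $O(1/n)$. The second has probability at most
$$\max_\alpha\Pr[\mathrm{Bin}(n,\alpha)=pn]=\Pr[\mathrm{Bin}(n,p)=pn]=O(n^{-1/2}).$$
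So we may take $\delta(n)\to0$. Yet submitting exactly $pn$ copies of $(x_+,1)$ gives $h\equiv0$ in both worlds.

### B. Proof of Proposition 6

Put $s=\tau t_0/9$, so that $ns^2\ge512$. Since $C$ is nonempty and $\mathsf{crt}\le1$, its definition forces $18s<p<1/2$. As shown above, $\delta>0$.

**The attack.** The adversary picks $k_0,k_1$ independently and uniformly from $\{0,\dots,\lfloor sn\rfloor\}$. It submits $k_0$ samples from $D_{t_0}$, $k_1$ samples from $D_{t_1}$, and $pn-k_0-k_1$ samples from $(X_+,1)$. It then votes as before, using $m=\lceil18\ln(10/\delta)\rceil$ queries.

Fix $b$, and let $F$ be the event that $\mu\{x\in C:h(x)=b\}\ge\mu(C)/3$. Let $e(i,j)$ be the probability of $F$ when $L$ receives, in random order, $i$ samples from $D_{t_b}$, $j$ from $D_{t_{1-b}}$, and $n-i-j$ from $(X_+,1)$. In the game, the probability of $F$ is the average $\bar e$ of $e$ over the grid
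$$G=\{((1-p)n+k,\ k'):\ 0\le k,k'\le\lfloor sn\rfloor\},\qquad |G|\ge s^2n^2.$$

**Nearby mixtures.** Consider
$$P_{u,v}\equiv uD_{t_b}+vD_{t_{1-b}}+(1-u-v)(X_+,1)$$
for $(u,v)$ in the rectangle
$$R=\left[1-p-\tfrac s8,\ 1-p+\tfrac{9s}8\right]\times\left[0,\tfrac{9s}8\right].$$
This rectangle has area $45s^2/32$ and lies in the triangle $\Delta=\{u,v\ge0,\ u+v\le1\}$.

Replacing $\tilde D_b$ by $P_{u,v}$ changes the integrand of (2) by at most
$$2|u-(1-p)|+2v\le 9s/2=\tau t_0/2.$$
The integrand thus stays at least $3\tau t_0/2$ on $C$, and (3) holds with $1/3$ in place of $1/4$. So $F$ has probability at most $\delta$ under $P_{u,v}^{\,n}$ for every $(u,v)\in R$.

**Averaging.** We use the fact, going back to Bayes [10], that uniform mixture weights give uniform counts. Draw $(u,v)$ uniformly from $\Delta$, and then draw $n$ samples from $P_{u,v}$. Let $(i,j)$ be the numbers of samples from the first two components. By the Dirichlet integral
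$$\int_\Delta u^iv^j(1-u-v)^{n-i-j}\,du\,dv=\frac{i!\,j!\,(n-i-j)!}{(n+2)!},$$
each pair $(i,j)$ has probability $2/((n+1)(n+2))$.

Given $(i,j)$, the event $F$ has probability $e(i,j)$ and is independent of $(u,v)$. The conditional law of $u$ is $\mathrm{Beta}(i+1,n-i+2)$, with mean $(i+1)/(n+3)$ and variance at most $1/(4(n+4))$. Hence
$$\mathbf E\big[(u-i/n)^2\mid i,j\big]\le\frac1{4(n+4)}+\frac4{(n+3)^2}\le\frac1n,$$
and the same bound holds for $v-j/n$. For $(i,j)\in G$, Markov's inequality applied to these two squares gives
$$\Pr[(u,v)\notin R\mid i,j]\le\frac{2}{n(s/8)^2}\le\frac14.$$
Bounding the probability of $F\cap\{(u,v)\in R\}$ from below and from above, we obtain
$$\frac{2|G|}{(n+1)(n+2)}\cdot\frac34\,\bar e\ \le\ 2\cdot\frac{45s^2}{32}\,\delta.$$
Since $n\ge512$, it follows that $\bar e\le\frac{15}8\left(1+\frac1n\right)\left(1+\frac2n\right)\delta\le1.9\,\delta$.

Outside $F$, Markov's inequality applied to $2^W$ bounds the error of the vote by
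$$2^{-m/2}(4/3)^m=(8/9)^{m/2}\le e^{-m/18}\le\delta/10.$$
The total error is at most $2\delta$. ∎
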